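# A Short Proof of Compressive Sensing Recovery of Spike Trains Using the Parallelogram Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—A spike train of length $N$, with $K$ spikes at least $\Delta<N/K$ samples apart, can be recovered from few random linear measurements. Hegde, Duarte and Cevher derived this from a general embedding theorem for unions of subspaces and a general convergence theorem for model-based CoSaMP. We give a short, self-contained proof that uses neither. Its main step passes from one vector to a whole subspace by the parallelogram law and Markov's inequality, with no covering net or entropy inequality.**

**For normalized i.i.d. subgaussian matrices, $M=O(K\ln(eL/K))$ measurements suffice. Here $L=N-(K-1)(\Delta-1)$ if the permitted supports have exactly $K$ elements, and $L=N$ if all smaller separated supports are also permitted. In the first case this gives the published bound $O(K\log(N/K-\Delta))$ whenever $N\ge(K+1)\Delta$, with the logarithm read as at least 1. The published bound is false for some parameters, and we show that ours implies it wherever it is valid. The recovery guarantee holds under the original isometry hypothesis, with slightly better constants.**

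## I. Introduction

Compressive Sensing (CS) reconstructs a sparse signal $x\in\mathbb R^N$ from measurements $y=\Phi x+n$, where $\Phi$ has $M\ll N$ rows and $n$ is noise. Fewer measurements may suffice when the locations of the nonzero entries are constrained. Neuronal spike trains are a basic example, since a neuron that has fired stays silent for a refractory period $\Delta$.

Hegde, Duarte and Cevher [1] gave a two-part guarantee for such signals. The first part [1, Theorem 1] asserts that a subgaussian matrix embeds the model with distortion $\delta$, with probability at least $1-e^{-t}$, once

$$M\ge C\delta^{-2}\big(K\log(N/K-\Delta)+K\ln(1/\delta)+t\big).\tag{1}$$

Throughout, $\log a$ means $\max\{1,\ln a\}$, so that the first term is positive. The second part [1, Theorem 3] asserts that if the distortion on sums of four model signals is at most $0.1$, then the iterates of model-based CoSaMP obey

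$$\|x-\widehat x_i\|_2\le 2^{-i}\|x\|_2+15\|n\|_2.\tag{2}$$

Most of the work behind these statements is imported, from [2] for (1) and from [3] for (2).

In this paper, we prove both parts from first principles. The main simplification is the following observation. If $\Phi$ distorts one unit vector of a subspace, then three translates of the set of distorted vectors cover the unit ball of that subspace. That set therefore has large volume, whereas its expected volume is tiny. For recovery, we condense the usual analysis into one estimate on one index set. We also prove that linear programming computes the required projections, so that no result of [1] is assumed.

One correction is unavoidable: (1) is false for some parameters. We prove a bound that holds for all $\Delta<N/K$, and show that it contains every valid case of (1).

Section II fixes notation and reviews earlier proofs. Section III proves the sampling, approximation and recovery theorems. Section IV compares our sampling bound with (1), and Section V concludes.

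## II. Background

### A. Unions of subspaces

Let $\mathcal F$ be a family of permitted supports in $\{1,\dots,N\}$, each of size at most $K$. For an integer $r\ge1$, let $\mathcal M_{rK}$ be the set of vectors supported within a union of $r$ members of $\mathcal F$. Thus $\mathcal M_K$ is the signal model, $\mathcal M_{rK}$ is its $r$-fold sum, and $\mathcal M_{2K}$ is also its difference set.

We write $\mathbb M_r(v)$ for any nearest point to $v$ in $\mathcal M_{rK}$, and $v|_U$ for the restriction of $v$ to an index set $U$. From now on, $\|\cdot\|$ is the Euclidean norm or the associated operator norm.

### B. A brief review of stable embeddings

*Definition 1:* Put $q(v)=\|\Phi v\|^2-\|v\|^2$. The matrix $\Phi$ has the $\mathcal M_{rK}$-*restricted isometry property* (RIP) with constant $\delta$ if $|q(u)|\le\delta$ for every unit vector $u\in\mathcal M_{rK}$.

We call $\Phi$ *subgaussian* if the entries of $\sqrt M\,\Phi$ are independent copies of a variable $\xi$ with $\mathbb E\xi^2=1$ and $\mathbb Ee^{s\xi}\le e^{c^2s^2/2}$ for all real $s$. The second condition forces $\mathbb E\xi=0$.

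For a fixed $v$, a Chernoff bound controls $q(v)$. The difficulty is to control all vectors of a subspace at once. The standard method [2, 4, 5] chooses a maximal separated subset of the sphere, checks that it is a net, and bounds its size by packing. It then transfers the estimate from the net to the sphere by bounding an operator norm in terms of itself.

The closest argument to ours that we know is due to Zhivotovskiy [6, Proposition 2], who builds on the PAC-Bayesian method of Catoni and coauthors. He also replaces the net by uniform measures on balls and pays a ratio of volumes. His proof uses a bilinear form on pairs of balls and the variational formula for relative entropy. Ours needs neither.

The device of reading a value at one point from values at shifted points is old. It appears in the random self-reduction of polynomials [7] and in Sokal's proof of the uniform boundedness theorem [8].

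### C. Recovery using structured sparsity

Model-based CoSaMP [1, 3] adapts the algorithm of Needell and Tropp [9].

**Algorithm 1.** Set $\widehat x_0=0$. For $i=1,2,\dots$, with $z=\widehat x_{i-1}$:

1. Compute $g=\Phi^\top(y-\Phi z)$ and $p=\mathbb M_2(g)$.
2. Put $T=\operatorname{supp}(p)\cup\operatorname{supp}(z)$.
3. Let $b$ minimize $\|y-\Phi b\|$ among vectors supported in $T$.
4. Put $\widehat x_i=\mathbb M_1(b)$.

Streamlined analyses of CoSaMP and its extensions are due to Foucart [10], Davenport, Needell and Wakin [11], and Tirer and Giryes [12]. Our recovery proof is a condensation of theirs. For spike trains, Foucart, Minner and Needham [13] analyze iterative hard thresholding and prove a lower bound on the number of noninflating measurements. Faster projection algorithms appear in [13–15].

As in [1], three ingredients are needed: a model, a sampling bound and an approximation algorithm.

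## III. A Direct Analysis for Neuronal Spike Trains

### A. Ingredient 1: the model

Fix positive integers $N,K,\Delta$ with $\Delta<N/K$. A set of indices is *separated* if any two of its elements differ by at least $\Delta$.

*Definition 2:* Let $\mathcal F_=$ be the family of separated sets of size exactly $K$, and $\mathcal F_\le$ the family of separated sets of size at most $K$. Put

$$L=\begin{cases}N-(K-1)(\Delta-1)&\text{for }\mathcal F_=,\\ N&\text{for }\mathcal F_\le.\end{cases}$$

The proof of the sampling bound in [1] counts $\mathcal F_=$, while the definition and integer program there describe $\mathcal F_\le$. The two models differ, because a small separated set need not extend to one of size $K$. Everything below holds for either choice of $\mathcal F$.

In both cases $L\ge K$ and

$$|\mathcal F|\le\sum_{k\le K}\binom Lk\le(eL/K)^K.\tag{3}$$

For $\mathcal F_\le$ the first inequality is immediate. For $\mathcal F_=$, subtracting $(l-1)(\Delta-1)$ from the $l$-th smallest element gives a bijection onto the $K$-subsets of $\{1,\dots,L\}$. This is the classical count used in [1, 13]. The second inequality follows from $(K/L)^K\sum_{k\le K}\binom Lk\le(1+K/L)^L\le e^K$.

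### B. Ingredient 2: the sampling bound

For completeness, we first prove the standard estimate for one vector.

*Lemma 1:* Let $\Phi$ be subgaussian. There is $\beta>0$, depending only on $c$, such that for every unit vector $v$ and $0<\epsilon\le1$,

$$\mathbb P(|q(v)|>\epsilon)\le2e^{-M\epsilon^2/(2\beta)}.$$

*Proof:* By independence, each coordinate $Z$ of $\sqrt M\,\Phi v$ satisfies the two conditions imposed on $\xi$. Hence $\mathbb P(|Z|>s)\le2e^{-s^2/(2c^2)}$ for $s>0$. The centered variable $Y=Z^2-1$ therefore satisfies $\mathbb E[Y^2e^{|Y|/(4c^2)}]\le\beta$ for some $\beta\ge4c^2$ depending only on $c$.

Since $e^s\le1+s+s^2e^{|s|}/2$, we get $\mathbb Ee^{\lambda Y}\le e^{\beta\lambda^2/2}$ for $|\lambda|\le1/\beta$. Now $Mq(v)$ is a sum of $M$ independent copies of $Y$. Apply Markov's inequality to $e^{\lambda Mq(v)}$ with $\lambda=\pm\epsilon/\beta$. □

The next lemma replaces the whole net argument.

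*Lemma 2:* Let $q$ be a random quadratic form on $\mathbb R^d$, and let $\delta>0$. If $\mathbb P(|q(v)|>\delta/8)\le\eta$ for each unit vector $v$, then

$$\mathbb P\big(|q(u)|>\delta\text{ for some unit vector }u\big)\le3\cdot2^d\eta.$$

*Proof:* Let $B$ be the unit ball and $S=\{v\in2B:|q(v)|>\delta/2\}$. By homogeneity, each point of $2B$ lies in $S$ with probability at most $\eta$. Integrating over $2B$ gives $\mathbb E\operatorname{vol}(S)\le2^d\eta\operatorname{vol}(B)$.

Suppose that $|q(u)|>\delta$ for a unit vector $u$. For every $w\in B$, the parallelogram law

$$2q(u)=q(w+u)+q(w-u)-2q(w)$$

forces one of $w+u$, $w-u$, $w$ to lie in $S$. So three translates of $S$ cover $B$, and $\operatorname{vol}(S)\ge\operatorname{vol}(B)/3$. By Markov's inequality, this has probability at most $3\cdot2^d\eta$. □

*Theorem 1:* Let $r\ge1$ be an integer, $0<\delta<1$ and $t>0$. There is $C$, depending only on $c$, such that a subgaussian $M\times N$ matrix with

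$$M\ge C\delta^{-2}\big(rK\ln(eL/K)+t\big)\tag{4}$$

has the $\mathcal M_{rK}$-RIP with constant $\delta$ with probability at least $1-e^{-t}$.

*Proof:* The set $\mathcal M_{rK}$ is a union of at most $|\mathcal F|^r$ subspaces of dimension at most $rK$. Apply Lemma 2 to each, taking $\eta$ from Lemma 1 with $\epsilon=\delta/8$. By (3), the total probability of failure is at most

$$6\,(2eL/K)^{rK}e^{-M\delta^2/(128\beta)}.$$

Since $6(2eL/K)^{rK}\le(eL/K)^{4rK}$, the choice $C=512\beta$ suffices. □

### C. Ingredient 3: the approximation algorithm

This ingredient serves only to make each iteration run in polynomial time. Given $v\in\mathbb R^N$, consider the problem

$$\begin{aligned}\text{maximize }\ &f(s)=\textstyle\sum_jv_j^2\min\{s_j,1\}\quad\text{over }s\ge0,\\ \text{subject to }\ &s_j+\dots+s_{j+\Delta-1}\le r\quad(1\le j\le N-\Delta+1),\\ &\textstyle\sum_js_j=rK\ \text{ for }\mathcal F_=,\qquad\sum_js_j\le rK\ \text{ for }\mathcal F_\le.\end{aligned}\tag{5}$$

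With one auxiliary variable for each minimum, this is a linear program. For $\mathcal F_\le$ we may also impose $s_j\le1$, which gives the relaxation of the binary program in [1].

We round partial sums, as in systematic sampling [16] and cyclic scheduling [17]. This replaces the appeal to total unimodularity in [1, Theorem 2]. The last step of the proof is a familiar interleaving, also used in [15].

*Theorem 2:* Every maximizer of (5) is an average of integer maximizers, one of which is obtained by rounding down its partial sums. For any integer maximizer $s$, the vector $v|_{\operatorname{supp}(s)}$ is a nearest point to $v$ in $\mathcal M_{rK}$.

*Proof:* Let $s$ be a maximizer, and put $\sigma_j=s_1+\dots+s_j$ with $\sigma_0=0$. For $\theta\in[0,1)$ define

$$s_j^\theta=\lfloor\sigma_j+\theta\rfloor-\lfloor\sigma_{j-1}+\theta\rfloor.$$

Over any interval of indices, the sum of $s^\theta$ telescopes to the floor or ceiling of the sum of $s$. Hence $s^\theta$ is feasible. For uniform $\theta$, the mean of $s^\theta$ is $s$. The mean of $f(s^\theta)$ is $f(s)$, because $\min\{\cdot,1\}$ is affine between consecutive integers. Since $s^\theta$ is a right-continuous step function of $\theta$, every $s^\theta$ is a maximizer, including $s^0$.

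For integer $s$ we have $f(s)=\|v\|^2-\|v-v|_{\operatorname{supp}(s)}\|^2$. It remains to check that the supports of feasible integer points are exactly the unions of $r$ members of $\mathcal F$.

Given $r$ members, the sum of their indicators is feasible (after truncation at 1, if $s_j\le1$ is imposed). Conversely, given a feasible integer $s$, list each index $j$ exactly $s_j$ times, as $j_1\le j_2\le\cdots$. The window constraints give $j_{l+r}-j_l\ge\Delta$. Splitting the list according to $l$ modulo $r$ yields $r$ members of $\mathcal F$. □

### D. Model-based recovery

*Theorem 3:* Suppose that $\Phi$ has the $\mathcal M_{4K}$-RIP with constant $0.1$. For every $x\in\mathcal M_K$ and $n\in\mathbb R^M$, Algorithm 1 applied to $y=\Phi x+n$ satisfies

$$\|x-\widehat x_i\|\le(4/9)^i\|x\|+12.6\,\|n\|,$$

and hence (2). A subgaussian $\Phi$ meets the hypothesis with probability at least $1-e^{-t}$ when (4) holds with $r=4$ and $\delta=0.1$.

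*Proof:* The last assertion is Theorem 1. For the first, we use the triangle inequality in the form

$$\|a-w\|\le\|a'-w\|\quad\Longrightarrow\quad\|a-a'\|\le2\|a'-w\|.\tag{6}$$

Fix an iteration. Let $U=T\cup\operatorname{supp}(x)$, let $A$ consist of the columns of $\Phi$ indexed by $U$, and regard $x,z,p,b$ as vectors in $\mathbb R^U$. The set $U$ lies in a union of four permitted supports, so $\|I-A^\top A\|\le0.1$ and $\|A\|\le\sqrt{1.1}<1.05$. For $v\in\mathbb R^U$, the vector

$$D(v)=(x-v)-A^\top(y-Av)=(I-A^\top A)(x-v)-A^\top n$$

therefore satisfies $\|D(v)\|\le0.1\|x-v\|+1.05\|n\|$.

Since $x-z\in\mathcal M_{2K}$, we have $\|p-g\|\le\|(x-z)-g\|$. Both $p$ and $x-z$ vanish off $U$, so we may replace $g$ here by $g|_U=A^\top(y-Az)$. Then (6) gives $\|x-z-p\|\le2\|D(z)\|$.

On $T$, the vector $x-b$ agrees with $D(b)$, by the normal equations for $b$. Off $T$, it agrees with $x-z-p$, since $b,z,p$ vanish there. Thus

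$$\|x-b\|\le\|D(b)\|+2\|D(z)\|\le0.1\|x-b\|+0.2\|x-z\|+3.15\|n\|.$$

Finally, $\|\widehat x_i-b\|\le\|x-b\|$, so (6) gives

$$\|x-\widehat x_i\|\le2\|x-b\|\le\tfrac49\|x-\widehat x_{i-1}\|+7\|n\|.$$

Iterate from $\widehat x_0=0$, noting that $7/(1-4/9)=12.6$. □

## IV. Comparison with the Published Bound

The proofs are now complete. This section checks that nothing is lost by using (4) in place of (1). Write $\gamma=N/K-\Delta$.

For $\mathcal F_=$, the family counted in [1], we have

$$L/K=\gamma+1+(\Delta-1)/K.$$

If $N\ge(K+1)\Delta$, then $\Delta/K\le\gamma$, and so $\ln(eL/K)\le4\log\gamma$. Theorem 1 then gives (1), even without the term $K\ln(1/\delta)$.

In general, the dependence on $L$ cannot be improved. The following elementary bound suffices to show this; see [13] for lower bounds beyond Gaussian matrices.

*Proposition 1:* For either family, suppose that a matrix with i.i.d. $\mathcal N(0,1/M)$ entries has the $\mathcal M_K$-RIP with a constant $\delta<1$ with probability at least $1/2$. Then $M\ge c_0K\ln(eL/K)$ for an absolute constant $c_0>0$.

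*Proof:* The model contains a $K$-dimensional subspace, so $M\ge K$. We may therefore assume that $h=\lfloor L/K\rfloor$ exceeds a large absolute constant.

There are at least $K/2$ disjoint blocks of $h$ consecutive indices such that any choice of one index per block is a permitted support. For $\mathcal F_=$, take $K$ blocks with $\Delta-1$ indices between neighbors. For $\mathcal F_\le$, we have $h\ge\Delta$, and we take the odd-numbered blocks among $K$ adjacent ones.

For a standard Gaussian $\xi$, we have $h\,\mathbb P(\xi^2\ge\ln h)\to\infty$ as $h\to\infty$. So in each block, with probability at least $7/8$, the first row of $\Phi$ has an entry whose square is at least $(\ln h)/M$. By Markov's inequality, this happens in at least half of the blocks with probability at least $3/4$.

On that event, the first row has squared norm at least $K(\ln h)/(4M)$ on some permitted support. The RIP bounds this squared norm by $2$. The two events intersect, so $M\ge K(\ln h)/8$. □

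Now take $N=K(\Delta+2)$, fix $K$, and let $\Delta\to\infty$. Then $\gamma=2$, so the right side of (1) stays bounded, while $L/K\to\infty$. Hence (1) fails in general for both families. For $\mathcal F_\le$, the proposition shows that the usual order $K\ln(eN/K)$ is always necessary for Gaussian matrices.

Conversely, suppose that (1) is valid for Gaussian matrices, with one constant $C$, on some set of triples $(N,K,\Delta)$. Taking $\delta=1/2$ and $t=1$, Proposition 1 shows that $\ln(eL/K)=O(\log\gamma)$ on that set. Theorem 1 then yields (1) there for every subgaussian distribution. Thus Theorem 1 contains every valid case of (1), up to its unspecified constant.

## V. Discussion

We have derived the spike train guarantee from a scalar Chernoff bound, a count of supports, the parallelogram law and one estimate for CoSaMP. The sampling and recovery proofs use separation only through the count (3). They therefore apply to any nonempty family $\mathcal F$ of supports of size at most $K$, given exact projections and $M=O(K+\ln|\mathcal F|+t)$ subgaussian measurements.

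We have not optimized constants, and longer analyses of CoSaMP such as [10] tolerate larger isometry constants. Lemma 2 assumes only a tail bound for individual vectors, so it also applies to other random matrices for which such a bound is available.

## References

[1] C. Hegde, M. F. Duarte, and V. Cevher. Compressive sensing recovery of spike trains using a structured sparsity model. In *Proc. SPARS*, 2009.

[2] T. Blumensath and M. E. Davies. Sampling theorems for signals from the union of finite-dimensional linear subspaces. *IEEE Trans. Info. Theory*, 55(4), 2009.

[3] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde. Model-based compressive sensing. *IEEE Trans. Info. Theory*, 56(4), 2010.

[4] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28(3), 2008.

[5] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

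[6] N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198.

[7] R. J. Lipton. New directions in testing. In *Distributed Computing and Cryptography*, DIMACS Series, volume 2, 1991.

[8] A. D. Sokal. A really simple elementary proof of the uniform boundedness theorem. *Amer. Math. Monthly*, 118(5), 2011.

[9] D. Needell and J. A. Tropp. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Applied and Computational Harmonic Analysis*, 26(3), 2009.

[10] S. Foucart. Sparse recovery algorithms: Sufficient conditions in terms of restricted isometry constants. In *Approximation Theory XIII*. Springer, 2012.

[11] M. A. Davenport, D. Needell, and M. B. Wakin. Signal space CoSaMP for sparse recovery with redundant dictionaries. arXiv:1208.0353.

[12] T. Tirer and R. Giryes. Generalizing CoSaMP to signals from a union of low dimensional linear subspaces. arXiv:1703.01920.

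[13] S. Foucart, M. F. Minner, and T. Needham. Sparse disjointed recovery from noninflating measurements. *Applied and Computational Harmonic Analysis*, 39(3), 2015.

[14] A. Mądry, S. Mitrović, and L. Schmidt. A fast algorithm for separated sparsity via perturbed Lagrangians. arXiv:1712.08130.

[15] H. Bruhn and O. Schaudt. Fast algorithms for Delta-separated sparsity projection. arXiv:1712.06706.

[16] W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 20(3), 1949.

[17] J. J. Bartholdi, J. B. Orlin, and H. D. Ratliff. Cyclic scheduling via integer programs with circular ones. *Operations Research*, 28(5), 1980.
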